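# One Step Can Be Forced to Do All the Work: Lower Bounds for Marginal-Matching Re-noising Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models and continuous semi-implicit models (CoSIM) generate in several steps by predicting a clean sample and adding fresh noise. One would hope that more steps let a weaker network follow the diffusion, as they do for DDPM. We show that this fails in the worst case for conditional generation. For every Boolean circuit and every fixed $\theta\in(0,1]$, we construct a conditional distribution in polynomial dimension whose denoisers have $L^2$-accurate networks of polynomial size and polylogarithmic depth. With these networks, DDPM follows the noisy marginals in total variation. Now take any Markov sampler that follows the same marginals within a fixed total variation error below $1/2$, and that draws at least a fraction $\theta$ of the noise variance afresh at each step. However many steps it takes, a single one of them computes the whole circuit, up to shallow pre- and post-processing. Such samplers therefore cannot always use shallow networks unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. For full re-noising we also prove an unconditional separation: polylogarithmic receptive fields suffice for DDPM, while a marginal-matching re-noising sampler needs polynomial ones.

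## 1 Introduction

A semi-implicit distribution passes an implicit mixing law through an explicit conditional layer, usually a Gaussian (Yin & Zhou, 2018). Stacking such layers gives a Markov sampler, which can be trained so that its states have the noisy marginals of a diffusion (Yu et al., 2023). DDPM (Ho et al., 2020) is a sampler of this form. It keeps most of its state and adds little new noise, so each step only has to solve a denoising problem.

Few-step generators often use a different layer. They predict a clean sample, discard the current state, and add all the noise of the next level afresh. This *re-noising* layer appears in consistency models (Song et al., 2023), multistep distribution matching (Yin et al., 2024) and CoSIM (Yu et al., 2025). The $\gamma$-sampler of Kim et al. (2024) refreshes a fixed fraction of the noise. The appeal of these methods is that extra steps might supply what a single network evaluation lacks. Can re-noising always spread a hard generation problem over many easy steps, as DDPM does?

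Existing analyses leave this open. They bound the multistep error in terms of the errors of the individual clean predictors, and treat those errors as given (Lyu et al., 2024; Chen et al., 2025; Yu et al., 2025; Spagnoletti et al., 2026). Yu et al. (2025, Proposition 3.2) show that a predictor which matches a noisy marginal *exactly* is already a perfect generator. But Gaussian deconvolution is severely ill-posed, so approximate matching can be far easier. Section 3.5 gives data on which shallow re-noising steps exploit this freedom.

In this paper we construct data on which they cannot. Given a circuit, we build a conditional distribution that DDPM samples with shallow networks. Any re-noising step that crosses one particular noise level, and roughly matches the marginals at its two ends, must evaluate the entire circuit. This holds for every schedule and every fixed positive fraction of fresh noise, even for a step whose two noise levels are equal. It gives a depth lower bound under $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$ and, for full re-noising, an unconditional lower bound on the receptive field.

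The closest lower bounds concern samplers with oracle access to approximate scores. Such samplers need $\widetilde\Omega(\sqrt d)$ queries (Xun & Price, 2026) and $\widetilde\Omega(d^{1/3})$ parallel rounds (Kou & Wang, 2026), while $\widetilde O(\sqrt d)$ rounds suffice for bounded data (Anari et al., 2025). Those obstructions disappear with polynomially many steps. Ours persists for any number of steps and any amount of training. Liu (2025) limits the computational power of exact-score diffusion by an argument for fixed dimension; our dimension grows with the circuit.

The main idea is a noisy distribution that is easy to sample but hard to sample *as a signal plus independent noise*. The signal contains a locally checkable zero-knowledge certificate for the circuit (cf. Kilian et al., 1997). Through the noise, only low-order statistics of the certificate are visible. They are easy to imitate directly, yet they force any signal that produces them to contain a valid certificate. We credit the classical ingredients where they are used.

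## 2 Background

### 2.1 Diffusion Models

Let $p(\cdot\mid c)$ be a distribution on $\mathbb R^d$ for each binary prompt $c$, normalized so that $\mathbb E\|x\|^2\le d$. We index noise by its variance and write $p_t=p*\mathcal N(0,tI)$, usually omitting $c$. The variance preserving scheme differs only by a rescaling. The denoiser is

$$m_t(y)=\mathbb E[x\mid x+\sqrt t\,\xi=y]=y+t\nabla\log p_t(y),$$

where $\xi$ always denotes an independent standard Gaussian vector. Given an estimate $\hat m_t$, DDPM moves from level $t$ to level $s<t$ by

$$X'=\tfrac st X+\big(1-\tfrac st\big)\hat m_t(X)+\sqrt{s\big(1-\tfrac st\big)}\,\xi .\tag{1}$$

### 2.2 Semi-Implicit Samplers and Re-noising

A *sampler* has noise levels $t_0\ge\dots\ge t_K\ge0$, with $K\ge1$ and $t_0\ge1\ge t_K$, and transitions

$$X_i=F_i(X_{i-1},c)+\sqrt{v_i}\,\xi_i ,\qquad i=1,\dots,K.\tag{2}$$

The maps $F_i$ are measurable and may use fresh internal randomness. The numbers $t_i$ and $v_i$ do not depend on $c$.

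The sampler is **$\varepsilon$-matched** if $\mathrm{TV}(X_i,p_{t_i})\le\varepsilon$ for all $i$ and $c$, where we identify a random variable with its law. It is **$\theta$-re-noising** if $v_i\ge\theta t_i$ for all $i$. CoSIM has $\theta=1$, and the $\gamma$-sampler has $\theta=\gamma^2$. In (1) the fresh fraction is $1-s/t$, which vanishes as the schedule is refined.

**Networks.** A *network* is a Boolean circuit of fan-in two. It reads the prompt, finitely many binary digits of each real input, and possibly random bits, and it outputs fixed-point numbers. It is *shallow* if it has size $d^{O(1)}$ and depth $(\log d)^{O(1)}$. Arithmetic and elementary functions at polynomial precision have shallow circuits (Beame et al., 1986; Reif, 1986). Hence so do the usual polynomial-size architectures with polylogarithmically many layers. The class of languages with such circuits is $\mathsf{NC}/\mathrm{poly}$.

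**Receptive fields.** A map $F(x,c)$ has *receptive field* $\Lambda$ if, for each value of its internal randomness, every output coordinate depends on at most $\Lambda$ coordinates of $(x,c)$.

## 3 The Cost of Re-noising

### 3.1 Main Results

Let $C$ be a circuit of NAND gates with one output, depth $D$, and $n$ inputs and gates in total. Its input is the prompt. Throughout, $\theta\in(0,1]$ is fixed and $n$ is sufficiently large in terms of $\theta$. Implicit constants may depend on $\theta$, except in $O(1/\theta)$.

Call $F$ a **crossing step** if there are $t\ge1\ge s\ge0$ and $v\ge\theta s$ such that, for every prompt $c$, some random vector $X$ satisfies

$$\mathrm{TV}(X,p_t)+\mathrm{TV}\big(F(X,c)+\sqrt v\,\xi,\;p_s\big)\le1-\frac4n .\tag{3}$$

Every $\varepsilon$-matched $\theta$-re-noising sampler with $\varepsilon\le\frac12-\frac2n$ contains a crossing step, whatever the value of $K$.

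**Theorem 3.1 (One step does all the work).** *There is an absolute constant $a$ with the following property. For every such $\theta$ and $C$, there is a conditional distribution $p$ on $\mathbb R^d$, with $n\le d\le n^{a/\theta}$, such that:*

1. *For each $t\in[d^{-1},d^3]$, a shallow network $\hat m_t$ satisfies $\mathbb E_{p_t}\|\hat m_t-m_t\|^2\le d^{-3}$ for all prompts.*
2. *DDPM with these networks runs from $\mathcal N(0,d^3I)$ to level $1/d$ in fewer than $d^4$ steps and is $(1/d)$-matched.*
3. *If a network of size $S$ and depth $\Delta$ is a crossing step, then the function $C$ has a deterministic Boolean circuit of size $(nS)^{O(1)}$ and depth $\Delta+(\log nS)^{O(1)}$.*

Applying this to circuits for the $\mathsf P$-complete circuit value problem (Ladner, 1975) gives the following.

**Corollary 3.2 (Depth).** *Assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$, and fix $\theta\in(0,1]$ and $\varepsilon<1/2$. There is a family of conditional distributions on which DDPM with shallow networks is $(1/d)$-matched, but which has no family of $\varepsilon$-matched $\theta$-re-noising samplers with shallow networks, for any number of steps.*

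For the CoSIM kernel there is also a separation with no complexity assumption.

**Theorem 3.3 (Receptive field).** *Let $\theta=1$, and let $C$ compute parity by a balanced tree of XOR gates, each made of four NAND gates. Then the networks $\hat m_t$ of Theorem 3.1, and hence the DDPM steps, have receptive field $(\log d)^{O(1)}$. Every measurable crossing step has receptive field $\Omega(n/\log^2n)=d^{\Omega(1)}$.*

The same method separates implicit generators from semi-implicit ones with a prescribed kernel width.

**Theorem 3.4 (A single semi-implicit layer).** *Fix $\theta\in(0,1]$ and $\varepsilon<1$. There are distributions $p(\cdot\mid c)$ in polynomial dimension, indexed by satisfiable formulas $c$, such that $p_1(\cdot\mid c)$ can be sampled within total variation $o(1)$ using polynomially many elementary operations on Gaussian and uniform variables. However, if polynomial-size randomized networks $G$ satisfy $\mathrm{TV}(G(c)+\sqrt\theta\,\xi,\,p_1)\le\varepsilon$ for all satisfiable $c$, then $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.*

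Here $p_1=p_{1-\theta}*\mathcal N(0,\theta I)$ is exactly semi-implicit, so the obstruction is purely computational. The rest of this section describes the construction. All proofs are in Appendix A.

### 3.2 A Private Certificate

We work over $\mathbb F_2$ and identify a bit $x$ with the sign $(-1)^x$ when needed. Let $V_g$ be the value of gate $g$ on input $c$, and let $k$ be a constant chosen below. The certificate combines share products, as in Ishai et al. (2003), with the parity constraints of Tseitin (1968).

Each gate $g$ has *shares* $A_{g,1},\dots,A_{g,k}$, uniform subject to summing to $V_g$. An input $u$ has the constant shares $(c_u,0,\dots,0)$. A gate $g$ with predecessors $u$ and $w$ also has one variable $E_{g,e}$ for each edge $e$ of the $k\times k$ grid. These obey one *check* at each vertex:

$$\sum_{e\ni(i,j)}E_{g,e}=A_{u,i}A_{w,j}+\mathbf 1_{i=j}A_{g,i}+\mathbf 1_{i=j=1}.\tag{4}$$

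The right-hand sides sum to $V_uV_w+V_g+1=0$. Since the grid is connected, (4) has solutions, and we draw one uniformly. All these draws are made independently for different gates.

Let $W\in\{\pm1\}^N$ list the nonconstant variables, so that $N\le2k^2n\le n^2/2$. Each check involves at most seven of them and at most two prompt bits.

We can write $W=W(V,\rho)$, where $V$ includes the inputs and $\rho$ consists of at most $k^2$ uniform *mask bits* per gate. The masks give $k-1$ of the shares and the edges outside a fixed spanning tree. The remaining variables follow from the share sum and all checks except the one at $(1,1)$. Thus the variables of a gate depend only on the values and masks of that gate and its predecessors.

**Lemma 3.5.**

1. *In every solution of the checks, the shares of the output gate sum to $C(c)$.*
2. *For each set $S$ of fewer than $k$ variables, the law of $W_S$ depends on $c$ only through a fixed set of at most $2|S|$ prompt bits.*

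The point is that $k$ can be made large while the checks keep width seven.

### 3.3 The Data Distribution

A *code* is a pair of laws $q^+,q^-$ on some $\mathbb R^L$. Let $q^\pm_t$ be their densities at noise level $t$, and call $h=\frac12\log(q_t^+/q_t^-)$ the *field*. A code is *regular* if each coordinate has second moment at most one and $|t\,\partial_ih|\le1$ everywhere, for all $i$ and $t>0$.

For a trigonometric polynomial $u(x)=\sum_\lambda u_\lambda e^{\mathrm i\lambda\cdot x}$, call $\sum_\lambda|u_\lambda|$ its *mass*. Set $\zeta=e^{-\log^2n}$.

**Lemma 3.6 (Faint code).** *There is a regular code of length $n^{O(1/\theta)}$, and of length one if $\theta=1$, such that for both signs $b$:*

- **(F1)** *If $t\ge1-\theta/2$, then $|h|\le n^{-3}$ with $q_t^b$-probability at least $1-e^{-n}$.*
- **(F2)** *A real trigonometric polynomial $u$, independent of $b$, has mean $b$ and variance at most $n^{-2}$ under $q^b*\mathcal N(0,(1-\theta)I)$. Its mass is $n^{O(1/\theta)}$, and its frequencies satisfy $\|\lambda\|^2\le96\log n/\theta$.*

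**Lemma 3.7 (Release code).** *For $r,\eta\in(0,1]$, there is a regular code of length $(\eta^{-1}\log n)^{O(1)}$, with an absolute exponent, such that for both signs $b$:*

- **(R1)** *If $t\le r$, then $bh>1$ with $q^b_t$-probability at least $1-\zeta$.*
- **(R2)** *If $t\ge(1+\eta)r$, then $\mathrm{TV}(q_t^+,q_t^-)\le\zeta$ and $\mathbb E_{q_t^b}|t\,\partial_ih|\le\zeta$ for all $i$.*

Choose $\eta$ so that the levels $r_l=(1+\eta)^{-l}$ satisfy $r_{D+1}=1-\theta/2$. Then $\theta/(2D+2)\le\eta\le1$. The release code with $r=r_l$ is said to have *stage* $l$. It is *readable* for $t\le r_l$ and *hidden* for $t\ge r_{l-1}$.

To sample from $p(\cdot\mid c)$, draw $M$ independent mask strings $\rho^{(1)},\dots,\rho^{(M)}$. Then encode each of the following bits independently in its own block of coordinates:

| Bit | Code |
|---|---|
| value $V_g$ of a gate at depth $l$ | release code of stage $l$ |
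| each bit of each $\rho^{(m)}$ | release code of stage $D+1$ |
| each bit of each certificate $W(V,\rho^{(m)})$ | faint code |

The parameters are chosen in the following order.

- Proposition 3.10 fixes $M=n^{O(1/\theta)}\ge n$, independently of $k$.
- Since $N\le n^2$ for large $n$, this gives $n\le d\le n^{a/\theta}$ with $a$ independent of $k$.
- We take $k=\lceil3a/\theta\rceil+2$, so that $n^{1-k}\le d^{-3}$.

### 3.4 Easy to Denoise and Sample, Hard to Deconvolve

The release blocks let a denoiser advance the circuit one layer at a time. Until that is done, it needs only low-order moments of the certificates.

**Proposition 3.8 (Denoising).** *Part 1 of Theorem 3.1 holds. If $\theta=1$ and $C$ has bounded fan-out, the networks have receptive field $(D\log n)^{O(1)}$.*

The same moments describe the whole noisy distribution at level one and above.

**Proposition 3.9 (Sampling).** *For each $t\ge1$, there are a random seed $\Omega$, whose law does not depend on $c$, and a map $Y(c,\Omega)$ with $\mathrm{TV}(Y(c,\Omega),p_t)\le2/n$ for all $c$. For fixed $\Omega$, each coordinate of $Y$ depends on $O(\log n)$ prompt bits.*

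So the state of a matched sampler at these levels holds almost no useful record of its earlier work. Nevertheless, a signal beneath that state must contain the answer.

To state this, write the checks as at most $2^7k^2n$ forbidden sign patterns $(S,\sigma)$, with $|S|\le7$ and $\sigma\in\{\pm1\}^S$. For $x\in\mathbb R^d$, let $x^{(m)}$ be its coordinates in the $m$-th certificate. Let $u_j$ be the polynomial of (F2) evaluated on block $j$ of that certificate. Define

$$U_c(x^{(m)})=\sum_{(S,\sigma)}\ \prod_{j\in S}(1+\sigma_ju_j)^2 .\tag{5}$$

If $U_c(x^{(m)})<3/4$, then the signs of the $u_j$ solve all checks, even when each $u_j$ is computed with error $0.01$. Indeed, a forbidden pattern would contribute at least $0.99^{14}>3/4$.

**Proposition 3.10 (Deconvolution).** *For a suitable $M=n^{O(1/\theta)}$ independent of $k$, every prompt $c$ and every random vector $\Xi\in\mathbb R^d$ satisfy*

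$$\mathbb P\Big(\min_{m\le M}U_c(\Xi^{(m)})<\tfrac34\Big)\ \ge\ 1-\mathrm{TV}\big(\Xi+\sqrt\theta\,\xi,\;p_1\big)-\frac1n .$$

No boundedness or moment condition on $\Xi$ is needed. The lower bounds follow by feeding $Y$ into a crossing step and reading a certificate from its output.

### 3.5 Implications for Multistep Methods

The CoSIM time schedule is motivated by the view that a transition becomes harder as $t-s$ grows (Yu et al., 2025, Appendix A.1). Condition (3) allows $s=t=1$, so for this kernel a transition of zero length can already require the whole computation.

CoSIM also trains on exact inputs $X\sim p_t$, for which the first term of (3) vanishes. For any pair $t\ge1\ge s$, a network too weak to be a crossing step then has output error above $1-4/n$ on some prompt.

Sequential structure in the data is not enough to cause this failure. Keep only the gate blocks, use the levels $t_i=r_i$, and start from noisy encodings of $+1$. At step $i$, read the gates of depth below $i$ and evaluate those of depth $i$. Encode all these values, put $+1$ in the deeper blocks, and add noise of variance $r_i$. By (R1) and (R2), this sampler is $o(1)$-matched, fully re-noising and shallow. It succeeds by filling undecided blocks with placeholders. The certificates make such placeholders statistically detectable before the true values become visible.

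## 4 Conclusion

Re-noising and DDPM layers can target the same marginals while placing very different demands on a network. DDPM needs a conditional mean. A re-noising layer needs a sample from an approximate deconvolution, and on our data this requires the entire computation. A sampler that avoids the bound must refresh a vanishing fraction of the noise, keep additional state between steps, or depart substantially from the diffusion marginals.

**Limitations.** The results are worst-case statements about conditional generation, and the polynomial exponents are large. We make no claim about natural images. Matching is measured in total variation, which is controlled by KL divergence in either direction, but not in general by Fisher divergence or by small per-coordinate Wasserstein error. Samplers whose intermediate marginals are wrong but whose final output is right are not covered. We also leave open fresh-noise fractions that decay polynomially in $d$.

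## References

- Adleman, L. Two theorems on random polynomial time. *FOCS*, 1978.
- Anari, N., Baronio, C., Chen, C., Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- Arıkan, E. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
- Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- Beame, P., Cook, S., and Hoover, H. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- Chen, Y., Zhang, Y., Oertell, O., and Sun, W. Convergence of consistency model with multistep sampling under general data assumptions. *ICML*, 2025.
- Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
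- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Guruswami, V. and Xia, P. Polar codes: speed of polarization and polynomial gap to capacity. *IEEE Trans. Inf. Theory*, 2015.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Ishai, Y., Sahai, A., and Wagner, D. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- Kilian, J., Petrank, E., and Tardos, G. Probabilistically checkable proofs with zero knowledge. *STOC*, 1997.
- Kim, D., et al. Consistency trajectory models. *ICLR*, 2024.
- Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Ladner, R. The circuit value problem is log space complete for P. *SIGACT News*, 1975.
- Liu, Y. Perfect diffusion is $\mathsf{TC}^0$ – bad diffusion is Turing-complete. arXiv:2507.12469, 2025.
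- Lyu, J., Chen, Z., and Feng, S. Sampling is as easy as keeping the consistency. *ICML*, 2024.
- Mahdavifar, H. and Vardy, A. Achieving the secrecy capacity of wiretap channels using polar codes. *IEEE Trans. Inf. Theory*, 2011.
- Paturi, R., Pudlák, P., and Zane, F. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.
- Reif, J. Logarithmic depth circuits for algebraic functions. *SIAM J. Comput.*, 1986.
- Sahai, A. and Vadhan, S. A complete problem for statistical zero knowledge. *J. ACM*, 2003.
- Song, Y., Dhariwal, P., Chen, M., and Sutskever, I. Consistency models. *ICML*, 2023.
- Spagnoletti, A., Haji-Ali, A.-L., Almansa, A., Durmus, A. O., Moulines, E., and Pereyra, M. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414, 2026.
- Stefanski, L. and Carroll, R. Deconvoluting kernel density estimators. *Statistics*, 1990.
- Tseitin, G. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.
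- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Yin, M. and Zhou, M. Semi-implicit variational inference. *ICML*, 2018.
- Yin, T., et al. Improved distribution matching distillation for fast image synthesis. *NeurIPS*, 2024.
- Yu, L., Xie, T., Zhu, Y., Yang, T., Zhang, X., and Zhang, C. Hierarchical semi-implicit variational inference with application to diffusion model acceleration. *NeurIPS*, 2023.
- Yu, L., Zha, J., Yang, T., Xie, T., Zhang, X., Chan, S.-H. G., and Zhang, C. Continuous semi-implicit models. *ICML*, 2025. arXiv:2506.06778.

## A Theoretical Results

### A.1 Proof of Lemma 3.5

Summing (4) over the grid counts each edge twice, so

$$\sum_iA_{g,i}=1+\Big(\sum_iA_{u,i}\Big)\Big(\sum_jA_{w,j}\Big).$$

Part 1 follows by induction along the circuit.

For part 2, give the share $A_{g,i}$ the index $i$, and give each grid edge the index of the row or column along which it runs. Let $J$ be the set of indices of the variables in $S$. Then $|J|<k$.

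Fix a gate and delete the edges of $S$ from its grid. All rows and columns with indices outside $J$ remain intact, and together they lie in one connected component. Every other component is contained in $J\times J$.

Given all shares, the values on the deleted edges are uniform among those that extend to a solution of (4). They extend exactly when the sum of the checks over each component holds; these sums involve no remaining edges. The sum over the whole grid holds automatically, so the condition for the distinguished component is redundant. The other conditions involve only shares with indices in $J$, belonging to this gate and its predecessors.

Hence $W_S$ is obtained from these shares by a random map that does not depend on $c$. Since $|J|<k$, the gate shares with indices in $J$ are independent and uniform, whatever $V$ is. The only remaining dependence on $c$ is through inputs that feed a gate whose grid meets $S$. There are at most $2|S|$ such inputs. ∎

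### A.2 Proof of Lemma 3.6

**The case $\theta=1$.** Encode $b$ by the scalar $n^{-4}b$. Then $h=n^{-4}y/t$, so the code is regular. For $t\ge1/2$ we have $|h|\le2n^{-8}+\sqrt2\,n^{-4}|\xi|$, which gives (F1). For (F2), take $u(x)=\sin x/\sin(n^{-4})$, which equals $b$ almost surely.

**The case $\theta<1$.** We use an oscillating perturbation, as in lower bounds for deconvolution (Fan, 1991). Let $\varphi_v$ be the $\mathcal N(0,v)$ density and set $\omega^2=96\log n/\theta$. Encode $b$ by $R$ independent draws from $\varphi_1(x)(1+b\sin\omega x)$. Gaussian conditioning shows that at level $t$ each coordinate has density

$$\varphi_{1+t}(y)\,(1+b\,\alpha_t\sin\omega_ty),\qquad \omega_t=\frac{\omega}{1+t},\quad \alpha_t=e^{-\omega\omega_tt/2}.$$

Thus $h=\sum_i\operatorname{artanh}(\alpha_t\sin\omega_ty_i)$, and

$$|\partial_ih|\le\frac{\alpha_t\omega_t}{1-\alpha_t^2}=\frac{\omega_t}{2\sinh(\omega\omega_tt/2)}\le\frac1{\omega t}.$$

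Each clean coordinate has second moment one, so the code is regular.

Put $t'=1-\theta$ and $R=\lceil9n^2/\alpha_{t'}^2\rceil$. Note that $\alpha_{t'}\ge e^{-\omega^2/4}=n^{-24/\theta}$. Define

$$u(x)=\frac1{R\nu}\sum_{i=1}^R\sin(\omega_{t'}x_i),\qquad \nu=\alpha_{t'}\,\frac{1-e^{-2\omega^2/(1+t')}}2\ge\frac{\alpha_{t'}}3 .$$

At level $t'$, this has mean $b$ and variance at most $1/(R\nu^2)\le n^{-2}$. Its mass is $1/\nu$, and its frequencies have norm at most $\omega$. This proves (F2).

If $t\ge1-\theta/2$, then $\frac t{1+t}-\frac{t'}{1+t'}\ge\theta/8$. Hence $\alpha_t\le n^{-6}\alpha_{t'}$ and $R\alpha_t^2\le10n^{-10}$. Each summand of $h$ is bounded by $2\alpha_t$. Since it is odd, its mean is at most $2\alpha_t^2$ in absolute value. Hoeffding's inequality gives

$$\mathbb P(|h|>n^{-3})\le2e^{-n^4/320}\le e^{-n}.$$

This proves (F1). ∎

### A.3 Proof of Lemma 3.7

The argument is a one-bit form of polar coding for the wiretap channel (Arıkan, 2009; Mahdavifar & Vardy, 2011), with a potential function in the style of Guruswami & Xia (2015). We build a code with values in $\{\pm1\}^L$ for $r=1$. Multiplying it by $\sqrt r$ gives the general case.

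Regularity then holds because $t\,\partial_ih$ is half the difference between the two conditional means of $x_i$, and both lie in $[-1,1]$.

Start from the code $b\mapsto b$ and use two operations. *Copy* encodes $b$ twice, independently. *Split* draws a uniform sign $b'$ and encodes $b'$ and $bb'$ independently. For uniform $b$ and a given noise level, let $\hat b=\tanh h=\mathbb E[b\mid y]$ and define

$$\mathsf T=\mathbb E|\hat b|=\mathrm{TV}(q^+_t,q^-_t),\qquad \mathsf B=\mathbb E\sqrt{1-\hat b^2}=\int\sqrt{q_t^+q_t^-}.$$

Let $\mathsf I$ be the mutual information between $b$ and $y$, in bits. We have $\mathsf T+\mathsf B\le\sqrt2$. The binary entropy bounds $2\min(x,1-x)\le H_2(x)\le2\sqrt{x(1-x)}$ give $1-\mathsf B\le\mathsf I\le\mathsf T$.

Under copy, $\mathsf B$ becomes $\mathsf B^2$, and $\mathsf T$ becomes at most $\mathsf T(2-\mathsf T)$ by independent coupling. Under split, $\hat b$ becomes a product of two independent copies. So $\mathsf T$ becomes $\mathsf T^2$, and $\mathsf B$ becomes at most $\mathsf B(2-\mathsf B)$, because $x^2+y^2-x^2y^2\le(x+y-xy)^2$ on $[0,1]^2$.

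The two new values of $\mathsf I$ sum to $2\mathsf I$. To see this, apply the chain rule to $(b_1b_2,b_2)$ for two independently encoded uniform signs. Conditioning on $b_1b_2$ leaves a channel equivalent to copy, since negating an encoded bit amounts to flipping a fixed set of coordinates.

**Polarization.** Choose each operation by a fair coin. By Cauchy–Schwarz, the expectation of $\sqrt{\mathsf{BT}}$ is multiplied at each step by at most

$$\tfrac12\Big(\sqrt{\mathsf B(2-\mathsf T)}+\sqrt{\mathsf T(2-\mathsf B)}\Big)\le\tfrac12\sqrt{(\mathsf B+\mathsf T)(4-\mathsf B-\mathsf T)}\le0.96 .$$

Use unprimed letters for noise level $1$ and primed letters for level $1+\eta$. The expectation of $\mathsf I-\mathsf I'$ is conserved. Initially it is at least $c_0\eta$ for an absolute $c_0>0$, by the I-MMSE identity (Guo et al., 2005).

Suppose that no sequence of $j$ operations achieves both $\mathsf B\le1/8$ and $\mathsf T'\le1/8$. If $\mathsf B>1/8$, then $\mathsf I\le\mathsf T\le8\sqrt{\mathsf{BT}}$. If $\mathsf T'>1/8$, then $1-\mathsf I'\le\mathsf B'\le8\sqrt{\mathsf B'\mathsf T'}$. Averaging gives

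$$c_0\eta\le\mathbb E(\mathsf I-\mathsf I')\le16\,(0.96)^j .$$

This fails for some $j=O(\log(2/\eta))$, so a sequence of that length achieves both bounds.

**Amplification.** We now alternate the operations, as in Sahai & Vadhan (2003). A split followed by a copy replaces each of $4\mathsf B$ and $4\mathsf T'$ by at most its square. After $O(\log\log(1/\zeta))$ rounds, $\mathsf B$ and $\mathsf T'$ are at most $\zeta/8$. Finish with one more split, which leaves $\mathsf B\le\zeta/4$. The length is $(\eta^{-1}\log n)^{O(1)}$.

Adding noise increases $\mathsf B$ and decreases $\mathsf T$. For $t\le1$, Markov's inequality therefore gives

$$\mathbb P(bh\le1)\le e\,\mathbb E e^{-bh}=e\,\mathsf B\le\zeta ,$$

which is (R1). For $t\ge1+\eta$, the total variation bound in (R2) is immediate.

For the derivative bound, the last split gives $\tanh h=\tanh h_1\tanh h_2$, where $h_1$ and $h_2$ are the fields of the two halves. For a coordinate $i$ in the first half,

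$$|t\,\partial_ih|=\frac{1-\tanh^2h_1}{1-\tanh^2h_1\tanh^2h_2}\,|\tanh h_2|\,|t\,\partial_ih_1|\le|\tanh h_2| .$$

The bit encoded in the second half is uniform for either $b$, so the right side has expectation at most $\zeta$. The other half is symmetric. ∎

### A.4 Proof of Proposition 3.8

Let $Z_\beta$ be the sign encoded in block $\beta$, and let $h_\beta$ be its field. Since $q_t^b=\sqrt{q_t^+q_t^-}\,e^{bh}$, the denoiser on that block is

$$m_t(y)_\beta=y_\beta+\tfrac t2\nabla\log(q_t^+q_t^-)(y_\beta)+\mathbb E[Z_\beta\mid y]\;t\nabla h_\beta(y_\beta).\tag{6}$$

We replace $\mathbb E[Z_\beta\mid y]$ by an estimate $\hat z_\beta$, clipped to $[-1,1]$. By regularity, the error in each coordinate is at most $|\hat z_\beta-\mathbb E[Z_\beta\mid y]|$.

**Hidden blocks.** Set $\hat z_\beta=0$. By (R2), each coordinate has mean squared error at most $\zeta$.

**Other gate blocks.** If a gate block is readable, set $\hat z_\beta=\operatorname{sign}h_\beta$. If it is neither readable nor hidden, each predecessor of the gate is an input or has a readable block. Read these values and apply the gate. By (R1), all readable blocks are read correctly except with probability $d\zeta$.

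**A Taylor expansion.** Given $c$, the $M$ copies are independent. Within one copy, let $h_i$ be the mask fields and $h_j'$ the certificate fields. The posterior law of the masks is proportional to $\pi(\rho)e^{H(\rho)}$, where

$$\pi(\rho)\propto e^{\sum_ih_i\rho_i},\qquad H(\rho)=\sum_jh_j'\,W_j(V,\rho).$$

Note that $\pi$ is a product measure. If $t\ge r_{D+1}$, then (F1) gives $\sup|H|\le Nn^{-3}\le1/(2n)$, except with probability $Ne^{-n}$.

On this event we use Taylor interpolation (Barvinok, 2016). For a mask or certificate sign $Z$, put

$$f(z)=\mathbb E_\pi[Ze^{zH}]\,/\,\mathbb E_\pi[e^{zH}].$$

For complex $|z|\le n$ we have $|e^{zH}-1|\le e^{1/2}-1$, so $f$ is analytic there and $|f|\le5$. By Cauchy's estimates, $f(1)=\mathbb E[Z\mid y]$ is within $10n^{1-k}$ of

$$\sum_{r=0}^{k-2}\frac1{r!}\sum_{j_1,\dots,j_r}\operatorname{cum}_\pi(Z,W_{j_1},\dots,W_{j_r})\,h'_{j_1}\cdots h'_{j_r},\tag{7}$$

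where $\operatorname{cum}$ denotes the joint cumulant. This sum has polynomially many terms.

**Mask and certificate blocks.** There are three ranges.

1. Suppose $t\ge r_D$. The mask blocks are hidden. For a certificate sign, use (7) with $\pi$ uniform. Each derivative of a posterior mean with respect to a field is a covariance of signs, so dropping the mask fields changes that mean by at most $\min(2,\sum_i|h_i|)$. This has expectation $O(d\zeta)$, because $\mathbb E|\tanh h_i|\le\zeta$. Each cumulant in (7) now involves fewer than $k$ certificate variables. By Lemma 3.5, it is a function of at most $2k$ prompt bits, which we store in a table.

2. Suppose $r_{D+1}\le t<r_D$. All gate blocks are readable. Read $V$ and use (7). Each cumulant involves $O(k^3)$ independent mask bits, so it can be computed by enumeration.

3. Suppose $t<r_{D+1}$. All gate and mask blocks are readable. Read $V$ and $\rho$, and use these masks and $W(V,\rho)$ as the estimates. Then $\mathbb E(\hat z-\mathbb E[Z\mid y])^2\le\mathbb E(\hat z-Z)^2\le4d\zeta$.

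In every range, each coordinate has mean squared error $O(n^{2-2k}+d\zeta+Ne^{-n})=O(d^{-6})$. The total is $O(d^{-5})$.

**Size and depth.** The faint-code densities are explicit. The release-code densities and their derivatives follow from the copy and split recursion, which has logarithmic depth and uses sums and products.

Clip each input coordinate to $[-d^3,d^3]$. For $t\le d^3$, Gaussian tails make the resulting error exponentially small. On this domain, and for $t\ge1/d$, all intermediate quantities are at most $2^{\mathrm{poly}(d)}$. All denominators and arguments of logarithms are at least $2^{-\mathrm{poly}(d)}$. The only discontinuous operation is reading a sign, and (R1) gives it a margin of one. Polynomial precision therefore keeps the total error below $d^{-3}$, and the resulting network is shallow.

**Receptive field.** Under a product measure on the masks, variables belonging to gates at distance more than two in the circuit graph use disjoint masks. A cumulant vanishes when its arguments split into two independent groups. Hence (7) involves only gates within distance $2k$ of the gate of $Z$.

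With bounded fan-out, each output coordinate therefore uses $O(1)$ blocks and prompt bits. For $\theta=1$, every block has length $(D\log n)^{O(1)}$. ∎

### A.5 Proof of Proposition 3.9

For $t\ge1$, all release blocks are hidden. Replacing them by independent noisy encodings of $+1$ changes the law by at most $d\zeta$ in total variation. It remains to sample $M$ independent noisy certificates.

Let $Q$ be the product of $N$ copies of $(q_t^++q_t^-)/2$ for the faint code. This law does not depend on $c$. Write $\tau_j=\tanh h_j$, $\tau^S=\prod_{j\in S}\tau_j$ and $w_c(S)=\mathbb E\prod_{j\in S}W_j$. With respect to $Q$, one noisy certificate has density

$$f_c=\mathbb E_W\prod_j(1+W_j\tau_j)=\sum_Sw_c(S)\,\tau^S .$$

Let $\mathcal G$ be the event that $|h_j|\le n^{-3}$ for all $j$. On this event $\sum_j|\tau_j|\le1/(2n)$, so

$$\sum_{S\ne\emptyset}|\tau^S|\le1,\qquad \sum_{|S|\ge k}|\tau^S|\le n^{-k}.$$

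Thus $g_c=\mathbf 1_{\mathcal G}\sum_{|S|<k}w_c(S)\tau^S$ is nonnegative. By (F1),

$$\|g_c-f_c\|_{L^1(Q)}\le\delta:=n^{-k}+Ne^{-n}.$$

We use rejection sampling. Draw a proposal from $Q$, and reject it if $\mathcal G$ fails. Otherwise select at most one nonempty set $S$ with $|S|<k$, choosing $S$ with probability $|\tau^S|$. If $S$ is selected, accept with probability $\frac12(1+w_c(S)\operatorname{sign}\tau^S)$. If no set is selected, accept with probability $\frac12$.

A proposal is accepted with overall probability $g_c/2$. So each trial succeeds with probability at least $1/3$, and an accepted proposal is within total variation $\delta$ of the target.

For each copy, run $\lceil3\log(Mn)\rceil$ trials. Return the first accepted proposal, or zero if there is none. The total error is at most

$$d\zeta+M\delta+1/n\le2/n .$$

The seed consists of the release blocks, the proposals, the selected sets and the uniform variables used for acceptance. None of them depends on $c$. Given the seed, each acceptance decision depends on at most $2k$ prompt bits, by Lemma 3.5. Each copy therefore depends on $O(\log n)$ prompt bits. ∎

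### A.6 Proof of Proposition 3.10

Under $p_{1-\theta}$, and given $W$, the $u_j$ are independent with means $W_j$ and variances at most $n^{-2}$. Since $W$ solves the checks, every forbidden pattern has a position $j$ with $\sigma_j=-W_j$. The corresponding factor in (5) has mean at most $n^{-2}$, and every other factor has mean at most $5$. Therefore

$$\mathbb E_{p_{1-\theta}}U_c\le2^7k^2n\cdot5^6n^{-2}\le\tfrac14 .$$

The function $U_c=\sum_\lambda U_\lambda e^{\mathrm i\lambda\cdot x}$ is a real trigonometric polynomial. It is a sum of at most $n^2$ products, each having degree two in at most seven of the $u_j$. So its mass is $n^{O(1/\theta)}$, and its frequencies satisfy $\|\lambda\|^2\le28\cdot96\log n/\theta$.

As in Stefanski & Carroll (1990), we undo the noise in the Fourier domain by setting

$$\widetilde U_c(y)=\sum_\lambda U_\lambda\,e^{\theta\|\lambda\|^2/2}\,e^{\mathrm i\lambda\cdot y}.$$

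Then $\mathbb E\,\widetilde U_c(x+\sqrt\theta\,\xi)=U_c(x)$ for every $x$. Moreover $|\widetilde U_c|\le\Gamma$ for some $\Gamma=n^{O(1/\theta)}\ge1$ that depends on neither $k$ nor $c$. Take

$$M=\lceil32n\Gamma^2\rceil,\qquad T(y)=\frac1M\sum_{m=1}^M\widetilde U_c(y^{(m)}).$$

Under $p_1$, the summands are independent with mean at most $1/4$. Chebyshev's inequality gives

$$p_1(T>\tfrac12)\le16\Gamma^2/M\le\tfrac1{2n}.$$

Now condition on $\Xi$. The summands of $T(\Xi+\sqrt\theta\,\xi)$ are again independent, with means $U_c(\Xi^{(m)})$. If all these means are at least $3/4$, then $T\le1/2$ has conditional probability at most $1/(2n)$. Combining the two bounds,

$$1-\frac1{2n}-\mathrm{TV}(\Xi+\sqrt\theta\,\xi,p_1)\le\mathbb P\big(T(\Xi+\sqrt\theta\,\xi)\le\tfrac12\big)\le\mathbb P\Big(\min_mU_c(\Xi^{(m)})<\tfrac34\Big)+\frac1{2n}.$$

Rearranging proves the claim. ∎

### A.7 Proof of Theorem 3.1

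Regularity of the codes gives $\mathbb E\|x\|^2\le d$. Part 1 is Proposition 3.8.

**Part 2.** We use the standard stochastic localization argument (see Benton et al., 2024). Put $\delta=d^{-3}$, $\gamma_i=(i+1)\delta$ and $t_i=1/\gamma_i$ for $0\le i<d^4$.

Let $Y_\gamma=\gamma x+B_\gamma$, with $B$ a Brownian motion. Then $Y_\gamma/\gamma\sim p_{1/\gamma}$. In its own filtration, $Y$ is a diffusion whose drift $\mu_\gamma=m_{1/\gamma}(Y_\gamma/\gamma)$ is a martingale.

In the variables $\gamma_iX_i$, the update (1) replaces this drift on $[\gamma_{i-1},\gamma_i]$ by $\hat m_{t_{i-1}}$, evaluated at the left endpoint. The Gaussian initialization contributes at most $d/(2t_0)=d\delta/2$ to the KL divergence. By Girsanov's theorem and the orthogonality of martingale increments, the KL divergence of the true path law with respect to the DDPM path law is at most

$$\frac{d\delta}2+\frac\delta2\sum_{i\ge1}\Big(\mathbb E\|\mu_{\gamma_i}-\mu_{\gamma_{i-1}}\|^2+d^{-3}\Big)\le\frac3{2d^2}.$$

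Pinsker's inequality bounds the error of every marginal by $1/d$.

**Part 3.** Let $F$ be a crossing step, and let $Y$ be given by Proposition 3.9 at level $t$. Since $v+1-s\ge\theta s+1-s\ge\theta$, we may define

$$\Xi(c)=F(Y(c,\Omega),c)+\sqrt{v+1-s-\theta}\;\xi',$$

with a further independent Gaussian vector $\xi'$. Replace $X$ by $Y$ in (3), and then add noise of variance $1-s$. By data processing and the triangle inequality,

$$\mathrm{TV}\big(\Xi(c)+\sqrt\theta\,\xi,\;p_1\big)\le1-\frac4n+\frac2n .$$

Proposition 3.10 now gives, for every prompt,

$$\mathbb P\Big(\min_mU_c\big(\Xi(c)^{(m)}\big)<\tfrac34\Big)\ge\frac1n .\tag{8}$$

The randomness in (8) consists of $\Omega$, $\xi'$ and the internal randomness of $F$. Its law does not depend on $c$.

Following Adleman (1978), take $n^2$ independent draws of this randomness. For a given prompt, all of them fail with probability at most $e^{-n}<2^{-n}$. So some fixed list of $n^2$ draws contains a success for every prompt. We hard-wire this list.

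For each draw, the circuit proceeds as follows.

1. It looks up the required digits of $Y$. Each depends on $O(\log n)$ prompt bits, so the tables have polynomial size.
2. It applies $F$ once.
3. It computes every $u_j$ on $\Xi(c)$ to accuracy $0.01$, and takes signs.
4. It tests the checks (4) on each copy.

All draws and copies run in parallel. At least one copy passes. By Lemma 3.5, the output shares of any passing copy sum to $C(c)$, and the circuit returns this sum. Apart from $F$, the computation has size $(nS)^{O(1)}$ and depth $(\log nS)^{O(1)}$. ∎

### A.8 Proof of Theorem 3.3

The parity circuit has bounded fan-out, depth $O(\log n)$ and $n'\ge n/5$ inputs. The upper bound therefore follows from Proposition 3.8.

For the lower bound, we use the following consequence of the satisfiability coding lemma (Paturi et al., 1999). A CNF of width $w$ on $n'$ variables has at most $2^{n'-n'/w}$ *isolated* solutions, meaning solutions with no other solution at Hamming distance one.

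Let $F$ be a crossing step with receptive field at most $\Lambda$, where $\Lambda\ge1$. The derivation of (8) used only measurability, so it still applies. Fix the randomness. Each coordinate of $\Xi(c)$ then depends on $O(\Lambda\log n)$ prompt bits, and each faint block is a single coordinate.

For a copy $m$ and a bit $b$, consider the prompts for which the signs of the $u_j$ in copy $m$ solve all checks and have output shares summing to $b$. This set is a conjunction of conditions, each on at most $w=O(\Lambda\log n)$ prompt bits. It is therefore the solution set of a CNF of width $w$.

By Lemma 3.5, all prompts in this set have parity $b$, so all are isolated. The set contains at most a fraction $2^{-n'/w}$ of the prompts. Summing over $m$ and $b$, and averaging (8) over uniform $c$, gives

$$\frac1n\le2M\,2^{-n'/w}.$$

Hence $w\ge n'/\log_2(2Mn)$, and $\Lambda=\Omega(n/\log^2n)$. ∎

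### A.9 Proof of Theorem 3.4

Let $C(c,z)$ be a polynomial-size circuit that tests whether the assignment $z$ satisfies the formula $c$. For each satisfiable $c$, fix one satisfying assignment.

Build the certificate of Section 3.2 with two changes. The bits of $z$ receive random shares, as gates do. The output gate receives the constant shares $(1,0,\dots,0)$.

The proof of Lemma 3.5 still applies. Every solution of the checks yields a satisfying assignment of $c$. For $|S|<k$, the proof also describes the law of $W_S$ explicitly in terms of at most $2|S|$ bits of $c$, without reference to $z$.

Let $p(\cdot\mid c)$ consist of $M$ independent certificates in the faint code, with no release blocks. The rejection sampler of Appendix A.5 samples $p_1$ within total variation $2/n$. It uses polynomially many elementary operations, since $Q$ is an explicit product measure and there are polynomially many sets $S$.

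The proof of Proposition 3.10 uses only (F2), the independence of the copies and the validity of the certificates. So for satisfiable $c$, the output of $G$ yields a solution of the checks with probability at least $1-\varepsilon-1/n$. For unsatisfiable $c$, no solution exists. Hard-wiring polynomially many draws of the randomness of $G$, as in Appendix A.7, gives polynomial-size circuits for satisfiability. ∎
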